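# QAC⁰ Channels in Schatten Norms: Optimal Agnostic Learning, Testing and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

An agnostic learner is given an arbitrary quantum channel and must describe it almost as well as the best member of a fixed class. For linear-size $\mathbf{QAC}^0$ channels, Dong, Ou and Yao showed that this takes subexponential time in the Frobenius norm of the Choi matrix, and exponentially many queries in the spectral norm.

We ask which guarantees of the form $\alpha\cdot\mathrm{opt}+\varepsilon$ are attainable in the other Schatten norms. For every $1\le p<\infty$ there is a sharp threshold at Franchetti's constant $\kappa_p$, where $\kappa_1=2$, $\kappa_2=1$ and $\kappa_4=(1+2/\sqrt3)^{1/4}$.

- The factor $\kappa_p$ is attainable from polynomially many Choi states when the number of outputs is constant. The factor $(1+o(1))\kappa_p$ is attainable in quasi-polynomial time, for $\mathbf{QAC}^0$ channels with polynomially many ancillas and polylogarithmically many outputs.
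- Every smaller factor requires $\Omega(2^{n/2})$ queries, even with adaptivity and quantum memory. Thus the Frobenius norm is the only Schatten norm in which subexponentially many queries achieve $\mathrm{opt}+\varepsilon$.
- Testing whether a channel is a linear-size $\mathbf{QAC}^0$ channel requires $\Omega(2^{n/2})$ queries in every Schatten norm. This rules out the subexponential tolerant tester stated by Dong, Ou and Yao.

Both learners rest on one sharp trace inequality, which we derive from Heinävaara's tracial joint spectral measures.

## 1 Introduction

Constant-depth circuits model quantum devices that stay coherent only briefly. The class $\mathbf{QAC}^0$ [Moo99] allows such circuits arbitrary single-qubit gates and generalized Toffoli gates. Its linear-size subclass is called $\mathbf{QLC}^0$.

Channels computed by these circuits are close to operators of low Pauli degree. This was first shown for few ancillas [NPVY24], and then for linearly many [ADOY25, DOY25]. Building on OpenAI's parity lower bound [Ope26], Jeronimo [Jer26] proved concentration at polylogarithmic degree for circuits of any polynomial size.

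**Agnostic Learning.** A real device never implements a shallow circuit exactly. Agnostic process tomography [WLKD24] therefore makes no promise about the unknown channel. The learner's error is compared with $\mathrm{opt}$, the distance from that channel to the class.

Dong, Ou and Yao [DOY25] achieved error $\mathrm{opt}+\varepsilon$ for $\mathbf{QLC}^0$ in the normalized Frobenius norm ($p=2$). They also proved an exponential lower bound in the spectral norm ($p=\infty$). Their learner uses the fact that truncation to low degree is an orthogonal projection, which is special to $p=2$. Other values of $p$ matter as well: $p=1$ is the trace distance between Choi states, and large $p$ penalizes errors on rare inputs. We study the following question.

> *What is the least $\alpha$ such that error $\alpha\cdot\mathrm{opt}+\varepsilon$ in the Schatten $p$-norm can be reached with subexponentially many queries?*

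Learning in stronger norms was raised in [WLKD24], and a comment in the arXiv source of [DOY25] mentions $p$-norms. We know of no earlier work on the optimal factor as a function of $p$.

**Approximation Factors.** For distributions in total variation distance, the optimal factor for improper learning is $2$ [CDSS14, BKM19]. For quantum states in trace distance, hypothesis selection gives a factor close to $3$ [BO21]. Applied to circuits, it takes exponential time.

The constants that answer our question come from functional analysis. Franchetti [Fra90] computed the norm $\kappa_p$ of the centering map $f\mapsto f-\mathbb Ef$ on $L_p[0,1]$; see also [Mór09]. Shargorodsky and Sharia [SS23] extended the bound to classical conditional expectations.

**Tolerant Testing.** A tolerant tester decides whether $\mathrm{opt}$ is small or large. In [DOY25, Theorem 1.5 and Corollary 5.3], a subexponential tester for $\mathbf{QLC}^0$ is deduced from the learner. We show that no such tester exists. The Frobenius learner of that paper is unaffected.

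| | Ancillas | Norm | Factor | Cost |
|---|---|---|---|---|
| [WLKD24] | $O(\log n)$ | $p=2$ | $1$ | quasi-polynomial time |
| [DOY25] | $O(n)$ | $p=2$ | $1$ | time $2^{\tilde O(n^{1-2^{-d}})}$ |
| [WLKD24] with [Jer26] | $\mathrm{poly}(n)$ | $p=2$ | $1$ | quasi-polynomial time |
| [BO21] on a net | $\mathrm{poly}(n)$ | $p=1$ | $3.01$ | polynomially many copies |
| [DOY25] | $O(n)$ | $p=\infty$ | any | $2^{\Omega(n)}$ queries |
| **This work** | $\mathrm{poly}(n)$ | $1\le p<\infty$ | $\kappa_p$ | polynomially many copies |
| **This work** | $\mathrm{poly}(n)$ | $1\le p<\infty$ | $\kappa_p$ | quasi-polynomial time |
| **This work** | at least $2$ | $1\le p<\infty$ | below $\kappa_p$ | $\Omega(2^{n/2})$ queries |

*Table 1. Agnostic learning of depth-$d$ channels with $n$ inputs and one output. Dependence on $\varepsilon$ and $p$ is suppressed.*

### 1.1 Our Results

For $1<p<\infty$ and $1/p+1/p'=1$, Franchetti's constant is

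$$\kappa_p=\max_{0\le b\le1}\ \big(b^{p-1}+(1-b)^{p-1}\big)^{1/p}\,\big(b^{p'-1}+(1-b)^{p'-1}\big)^{1/p'}.\tag{1}$$

Also $\kappa_1=2$. For example, $\kappa_3=\kappa_{3/2}\approx1.096$ and $\kappa_4=\kappa_{4/3}\approx1.212$.

#### Agnostic Learning

**Theorem 1.1** (informal version of Theorem 4.1). *Fix $p<\infty$ and the number of outputs. Then $\mathbf{QAC}^0$ channels can be learned to error $\kappa_p\cdot\mathrm{opt}+\varepsilon$ in the Schatten $p$-norm from $\mathrm{poly}(n,1/\varepsilon)$ Choi states.*

This theorem uses only the size of a net for the class. Its case $p=1$ is a matrix version of [BKM19]. The next theorem uses the structure of $\mathbf{QAC}^0$ to bound the running time.

**Theorem 1.2** (informal version of Theorem 4.2). *Fix $p<\infty$. For $\mathbf{QAC}^0$ channels with $\mathrm{polylog}(n)$ outputs, error $(1+o(1))\kappa_p\cdot\mathrm{opt}+1/\mathrm{poly}(n)$ can be reached in quasi-polynomial time. The algorithm makes only single-qubit measurements on single copies.*

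#### Hardness

**Theorem 1.3** (informal version of Theorem 6.1). *For every $\alpha<\kappa_p$ there is a constant $\varepsilon>0$ such that error $\alpha\cdot\mathrm{opt}+\varepsilon$ requires $\Omega(2^{n/2})$ queries.*

The lower bound needs only that the class contain the channels that ignore their input and toss a biased coin. So $\kappa_p$ is the query threshold for every class between these coins and all circuits of a given polynomial size.

#### Tolerant Testing

**Theorem 1.4** (informal version of Theorem 5.1). *In every Schatten norm, distinguishing $\mathrm{opt}=0$ from $\mathrm{opt}\ge1/3$ for single-output $\mathbf{QLC}^0$ channels requires $\Omega(2^{n/2})$ queries.*

These obstructions are quantum. If the channel and the class are classical, one can repeat a random input to estimate its output distribution. This estimates every distance, so testing and the factor $1$ both need only polynomially many queries.

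### 1.2 Proof Overview

**Hardness and Testing.** Consider the channel that measures a Haar-random projector of relative rank $b$. With $o(2^{n/2})$ queries it is indistinguishable from a coin of bias $b$. The coin belongs to the class, so the learner has to output approximately that coin.

The bias $b$ is the mean of the projector's eigenvalues. For $p\ne2$, the mean need not be their best constant approximation, and the worst possible loss is $\kappa_p$. For $b=1/2$, the same pair of channels defeats every tester.

**A Trace Inequality.** Let $X$ be the unknown Choi matrix, $H$ a hypothesis and $C$ a competitor. We prove that $\|X-H\|_p\le\kappa_p\|X-C\|_p$ whenever $X-H$ is uncorrelated with one explicit observable, which depends only on $H-C$. This condition is linear in $X$, so it can be checked on copies of the Choi state. A boosting loop in the style of [TTV09] enforces it for all competitors at once.

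**Learning in Quasi-Polynomial Time.** The same inequality shows that $\mathrm{id}-\mathcal N$ has norm at most $\kappa_p$ for depolarizing noise $\mathcal N$. The matrix $\mathcal NX$ is close to low degree and is therefore learnable.

Noise also moves the competitors. We cancel this effect by extrapolating to zero noise, as in error mitigation [TBG17]. With Chebyshev nodes the extrapolation weights have total absolute value $1+\eta$, so the sharp constant is nearly preserved.

### 1.3 Summary and Future Work

We determine the optimal improper approximation factor in every Schatten norm with $p<\infty$. Three questions remain.

1. What is the optimal factor for proper learning? That problem involves three matrices, whereas Theorem 3.3 applies to two.
2. Can the learner of Theorem 4.2 output a channel without losing in the factor?
3. Below the threshold, full tomography shows that the query complexity is $2^{\Theta(n)}$. What is the constant in the exponent?

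### Organization

Section 2 fixes notation. Section 3 proves the trace inequality and the approximation results. Section 4 gives the two learners. Sections 5 and 6 prove the lower bounds for testing and learning. Appendix A contains a moment computation.

## 2 Preliminaries

Let $\tau$ denote the normalized trace. The normalized Schatten norm is $\|A\|_p=\tau(|A|^p)^{1/p}$. It is nondecreasing in $p$ and tends to the spectral norm $\|A\|$. For $p\ge2$,

$$\|A\|_p^p\le\|A\|_2^2\,\|A\|^{p-2}.\tag{2}$$

The Choi matrix of a channel $\Phi$ from $n$ to $m$ qubits is $\mathcal J(\Phi)=\sum_{x,y}|x\rangle\langle y|\otimes\Phi(|x\rangle\langle y|)$. Its Choi state is $\rho(\Phi)=2^{-n}\mathcal J(\Phi)$. Hence, for every matrix $G$,

$$\tau\big(G\,\mathcal J(\Phi)\big)=2^{-m}\,\mathrm{Tr}[G\rho(\Phi)].\tag{3}$$

Let $\Phi^*$ be the dual map and $|\mathrm{EPR}_m\rangle=\sum_z|z\rangle|z\rangle$. Comparing entries gives

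$$\mathcal J(\Phi)^T=(\Phi^*\otimes\mathrm{id})\big(|\mathrm{EPR}_m\rangle\langle\mathrm{EPR}_m|\big)=2^{-m}\sum_Q\Phi^*(Q)\otimes Q^T,\tag{4}$$

where $Q$ ranges over the $m$-qubit Pauli strings. The map $\Phi^*$ is unital and completely positive, and $\tau(\mathcal J(\Phi))=2^{-m}$. Therefore

$$0\preceq\mathcal J(\Phi)\preceq2^mI\qquad\text{and}\qquad\|\mathcal J(\Phi)\|_2\le1.\tag{5}$$

### 2.1 Pauli Analysis

A matrix on the $n$ input and $m$ output qubits has an expansion $A=\sum_{P,Q}\widehat A(P,Q)\,P\otimes Q$ in Pauli strings, with $\|A\|_2^2=\sum|\widehat A(P,Q)|^2$.

We measure degree on the input qubits only. Thus $|P|$ is the number of non-identity factors of $P$, and $A^{>D}$ is the part of the expansion with $|P|>D$. The parts $A^{\le D}$ and $A^{=j}$ are defined likewise.

### 2.2 Agnostic Learning

For a set $\mathscr C$ of Choi matrices, put $\mathrm{opt}_p=\inf_{C\in\mathscr C}\|\mathcal J(\Phi)-C\|_p$.

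**Definition 2.1.** An algorithm is an *$(\alpha,\varepsilon,\delta)$-agnostic learner* for $\mathscr C$ in the $p$-norm if, for every channel $\Phi$, it outputs a classical description of a matrix $H$ such that

$$\|\mathcal J(\Phi)-H\|_p\le\alpha\cdot\mathrm{opt}_p+\varepsilon$$

with probability at least $1-\delta$.

Our algorithms use only copies of $\rho(\Phi)$. Our lower bounds allow sequential calls to $\Phi$, with arbitrary quantum operations and memory between the calls.

**Lemma 2.2** (Shadow tomography [Aar18]). *Given $M$ observables of norm at most $1$ on $s$ qubits, one can estimate all their expectations in an unknown state to within $\gamma$, with probability $1-\delta$, from $\mathrm{poly}(s,\log M,1/\gamma,\log(1/\delta))$ copies.*

### 2.3 The Centering Constant

For $0<b<1$ and $c\in\mathbb R$, let

$$F_b(c)=\big(b|1-c|^p+(1-b)|c|^p\big)^{1/p},\qquad\text{and define}\qquad\kappa_p=\sup_{b,c}\frac{F_b(b)}{F_b(c)}.\tag{6}$$

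Every two-valued random variable $Z$ is a multiple of $\xi-c$ for some Bernoulli variable $\xi$. Hence

$$\mathbb E|Z-\mathbb EZ|^p\le\kappa_p^p\ \mathbb E|Z|^p\qquad\text{for every two-valued }Z.\tag{7}$$

Taking $c=b$ gives $\kappa_p\ge1$, and the triangle inequality gives $\kappa_p\le2$. Taking $c=0$ and $b\to0$ gives $\kappa_1=2$.

For $p>1$, Hölder's inequality and its equality case give $\min_cF_b(c)=(b^{1-p'}+(1-b)^{1-p'})^{-1/p'}$. Substituting this into (6) yields (1), and in particular $\kappa_2=1$. The derivative of $F_b^p$ at $c=b$ is $pb(1-b)(b^{p-2}-(1-b)^{p-2})$. It is nonzero when $p\ne2$ and $b\neq1/2$, so $\kappa_p>1$ for every $p\ne2$.

### 2.4 Quantum Circuits

A depth-$d$ circuit has $d$ layers of multi-qubit CZ gates, with disjoint supports within each layer. Arbitrary single-qubit gates may appear before and after each layer. The circuit acts on $n$ inputs and $a$ ancillas in the state $|0\rangle$, and all but $m$ designated qubits are then discarded. (In [DOY25] the outputs are the first $m$ qubits. Moving them there takes a constant number of additional layers.)

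Write $\mathscr Q$ for the set of Choi matrices of these channels. Throughout, $d\ge1$ is fixed and $m+1\le a\le\mathrm{poly}(n)$. The class $\mathbf{QLC}^0$ is the case $a=O(n)$.

For an operator $0\preceq E\preceq I$, define the measurement channel

$$\Phi_E(\sigma)=\mathrm{Tr}[(I-E)\sigma]\,|0\rangle\langle0|+\mathrm{Tr}[E\sigma]\,|1\rangle\langle1|.$$

Since $\mathcal J(\Phi_E)-\mathcal J(\Phi_{E'})=(E'-E)^T\otimes Z$, where $Z$ is the Pauli matrix,

$$\|\mathcal J(\Phi_E)-\mathcal J(\Phi_{E'})\|_p=\|E-E'\|_p.\tag{8}$$

We call $\Phi_{cI}$ the *coin* of bias $c$. It has a depth-one circuit with two ancillas: prepare $(\sqrt{1-c}\,|0\rangle+\sqrt c\,|1\rangle)|+\rangle$, apply CZ, and keep the first of the two qubits.

**Fact 2.3.** *The set $\mathscr Q$ has a $\gamma$-net in the spectral norm of size $\exp(\mathrm{poly}(n,\log(1/\gamma)))$.*

*Proof.* Put $s=n+a$. There are at most $(s+1)^{sd}s^m$ ways to place the CZ gates and the outputs. By (4), changing the circuit's unitary by $\gamma'$ in norm changes its Choi matrix by at most $2^{m+1}\gamma'$. It therefore suffices to discretize each of the $s(d+1)$ single-qubit gates to accuracy $\gamma/(2^{m+1}s(d+1))$. ∎

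## 3 Approximation in Schatten Norms

For a Hermitian matrix $A$, let $g_p(A)=\mathrm{sgn}(A)|A|^{p-1}$, with $g_p(0)=0$. This section proves the following two theorems.

**Theorem 3.1** (Trace inequality). *For every $1\le p<\infty$ there is $\mu_p\in[1,4^p]$ such that all Hermitian matrices $A,B$ of the same size satisfy*

$$\|B\|_p^p\le\kappa_p^p\,\|A+B\|_p^p-\mu_p\,\tau\big(g_p(A)B\big).$$

**Theorem 3.2** (Smooth truncation). *Let $D\ge1$ and $\eta,\zeta\in(0,1)$. Put $r=\lceil\log_2(2/\zeta)\rceil$ and $K=\lceil6Dr^3/\eta\rceil$. There are explicit numbers $w(j)\in[-2,2]$ such that the map $\mathcal WY=\sum_jw(j)Y^{=j}$ has the following properties.*

1. *$|w(j)-1|\le\zeta$ for $j\le D$, and $|w(j)|\le\zeta$ for $j>K$.*
2. *$\|\mathcal WY\|\le2\|Y\|$ for every $Y$.*
3. *$\|Y-\mathcal WY\|_p\le(1+\eta)\kappa_p\|Y\|_p$ for every Hermitian $Y$ and every $1\le p<\infty$.*

### 3.1 Proof of the Trace Inequality

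We first prove the inequality for scalars. To pass to noncommuting matrices, we use the main theorem of [Hei25], applied to the function $|t|^p$ and rescaled.

**Theorem 3.3** (Heinävaara). *For Hermitian matrices $A,B$ and $p>0$, there is a positive measure $\nu$ on $\mathbb R^2$ such that*

$$\|sA+tB\|_p^p=\int|sx+ty|^p\,d\nu(x,y)\qquad\text{for all real }s,t.$$

*Proof of Theorem 3.1.* For $p=1$, take $\mu_1=1$. We have $\|B\|_1\le\|A+B\|_1+\|A\|_1$, and

$$\|A\|_1=\tau\big(g_1(A)(A+B)\big)-\tau\big(g_1(A)B\big)\le\|A+B\|_1-\tau\big(g_1(A)B\big).$$

Together these give the claim.

Now let $p>1$, and put $\phi(z)=\kappa_p^p|1+z|^p-|z|^p$. For $u<0<v$, let $Y$ be the mean-zero random variable with values $u$ and $v$. Applying (7) to $1+Y$ gives $\mathbb E\phi(Y)\ge0$, which says $v\phi(u)-u\phi(v)\ge0$. Equivalently,

$$\frac{\phi(u)}u\le\frac{\phi(v)}v\qquad\text{for all }u<0<v.$$

Set $\mu_p=\inf_{v>0}\phi(v)/v$. The choice $u=-1$ shows $\mu_p\ge1$, and the choice $v=1$ shows $\mu_p\le4^p$. The display gives $\phi(z)\ge\mu_pz$ for every $z\ne0$. This also holds at $z=0$, because $\kappa_p\ge1$.

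Substitute $z=y/x$ and multiply by $|x|^p$ to obtain

$$|y|^p\le\kappa_p^p|x+y|^p-\mu_p\,g_p(x)\,y.\tag{9}$$

The case $x=0$ again follows from $\kappa_p\ge1$.

Take $\nu$ from Theorem 3.3, set $s=1$, and differentiate at $t=0$. Since $|\cdot|^p$ is continuously differentiable, the derivative of the left side is $p\,\tau(g_p(A)B)$. On the right we may differentiate under the integral, because $|x|^p$ and $|y|^p$ are integrable. Hence

$$\tau\big(g_p(A)B\big)=\int g_p(x)\,y\,d\nu.$$

Integrating (9) against $\nu$ completes the proof. ∎

### 3.2 Extrapolated Noise

Define the depolarizing map on the input qubits by $\mathcal N_tY=\sum_je^{-tj}Y^{=j}$, for $t\ge0$.

**Lemma 3.4.** *We have $\|\mathcal N_tY\|\le\|Y\|$. If $Y$ is Hermitian, then $\|Y-\mathcal N_tY\|_p\le\kappa_p\|Y\|_p$.*

*Proof.* For $S\subseteq[n]$, let $\mathcal E_S$ delete all Pauli terms that act nontrivially on $S$. This map averages the conjugations by Pauli strings on $S$, so it contracts the spectral norm. Moreover, $\mathcal N_t$ is the expectation of $\mathcal E_S$ when $S$ contains each input independently with probability $1-e^{-t}$. By convexity, it suffices to prove the second claim for $\mathcal E_S$.

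Put $A=\mathcal E_SY$ and $B=Y-A$. The matrix $g_p(A)$ acts trivially on $S$, whereas no Pauli term of $B$ does. Thus $\tau(g_p(A)B)=0$, and Theorem 3.1 gives $\|B\|_p\le\kappa_p\|Y\|_p$. ∎

*Proof of Theorem 3.2.* Let $x_i=\cos(i\pi/r)$ for $0\le i\le r$, and let $s=\eta/(2r^2)$. Define

$$c_i=\prod_{l\ne i}\frac{1+s-x_l}{x_i-x_l},\qquad t_i=\frac{1+s-x_i}{3D}\in\Big[\frac{\eta}{6Dr^2},\frac1D\Big].$$

By Lagrange interpolation, every polynomial $f$ of degree at most $r$ satisfies

$$\sum_ic_if(x_i)=f(1+s),\qquad\text{and hence also}\qquad\sum_ic_if(t_i)=f(0).\tag{10}$$

In particular, $\sum_ic_i=1$.

The sign of $c_i$ is $(-1)^i$, which is the value of the Chebyshev polynomial $T_r$ at $x_i$. Since $1+s\le\cosh\sqrt{2s}$,

$$\sum_i|c_i|=T_r(1+s)\le\cosh(r\sqrt{2s})=\cosh\sqrt\eta\le1+\eta.$$

Set $w(j)=\sum_ic_ie^{-t_ij}$, so that $|w(j)|\le2$. Then

$$\mathcal W=\sum_ic_i\mathcal N_{t_i}\qquad\text{and}\qquad\mathrm{id}-\mathcal W=\sum_ic_i(\mathrm{id}-\mathcal N_{t_i}).$$

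Properties 2 and 3 now follow from Lemma 3.4.

For $j\le D$ and $0\le t\le1/D$, the function $e^{-tj}$ differs from its degree-$r$ Taylor polynomial in $t$ by at most $1/(r+1)!\le2^{-r}$. So (10) gives $|w(j)-1|\le2\cdot2^{-r}\le\zeta$. For $j>K$, every $t_ij$ is at least $r$, so $|w(j)|\le2e^{-r}\le\zeta$. ∎

### 3.3 Pauli Concentration of QAC⁰ Channels

We use the following case of [Jer26, Theorem 1.4].

**Theorem 3.5** (Jeronimo). *For each $d$ there are constants $c_d>0$ and $q_d$ with the following property. Let $U$ be a depth-$d$ circuit on finite-dimensional sites. Suppose it consists of one-site unitaries and $G$ gates of the form $I-2\bigotimes_{i\in S}R_i$, where the $R_i$ are projections.*

*Fix a projection $\Pi_i$ on each site. Let $M_0$ and $M_{\ge k}$ be the spectral projections of $\sum_i(I-\Pi_i)$ onto $\{0\}$ and $[k,\infty)$. Then, for every tensor product $\Pi'$ of one-site projections and every integer $k\ge1$,*

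$$\|M_{\ge k}\,U^\dagger\Pi'U\,M_0\|\le\exp\big(-c_dk/\log^{q_d}(2+G)\big).$$

The next lemma is the Bell-pair reduction of [GMV26, Jer26], written for $m$ outputs.

**Lemma 3.6.** *Let $C$ be the Choi matrix of a depth-$d$ circuit with $G$ CZ gates, $m$ outputs and any ancilla state. For every integer $D\ge1$,*

$$\|C^{>D}\|_2\le2^m\exp\big(-c_dD/\log^{q_d}(2+G)\big).$$

*Proof.* Let $\Psi$ be the channel, and write $\gamma$ for the exponential in the statement. Form a site from each input qubit and an idle reference qubit, and let $\Pi_i$ project onto their Bell state. Purify the ancillas using idle sites, and take $\Pi_i=I$ on all remaining sites. Let $v$ be the product of the Bell states with the purified ancilla state. Then $M_0v=v$.

The vectors $Pv$, for input Pauli strings with $|P|>D$, are orthonormal and lie in the range of $M_{\ge D}$. For a product projection $\Pi'$ on the outputs,

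$$\langle Pv,\,U^\dagger\Pi'Uv\rangle=\tau\big(P\,\Psi^*(\Pi')\big).$$

Bessel's inequality and Theorem 3.5 therefore give $\|\Psi^*(\Pi')^{>D}\|_2\le\gamma$.

Each output Pauli string is a signed sum of $2^m$ product projections. Transposition changes only the signs of Pauli coefficients, so (4) yields

$$\|C^{>D}\|_2^2=4^{-m}\sum_Q\|\Psi^*(Q)^{>D}\|_2^2\le4^m\gamma^2.\qquad∎$$

## 4 Agnostic Learning for QAC⁰ Channels

Throughout this section, $1\le p<\infty$ and $\varepsilon,\delta,\eta\in(0,1)$. We write $X=\mathcal J(\Phi)$ for the unknown Choi matrix.

**Theorem 4.1.** *For every finite set $\mathscr C$ of Choi matrices, Algorithm 1 is a $(\kappa_p,\varepsilon,\delta)$-agnostic learner in the $p$-norm. It outputs the Choi matrix of a channel and uses*

$$\mathrm{poly}\big(n,\ \log|\mathscr C|,\ (2^m/\varepsilon)^p,\ \log(1/\delta)\big)$$

*copies of $\rho(\Phi)$. The class $\mathscr Q$ has such a learner with $\mathrm{poly}(n,(2^m/\varepsilon)^p,\log(1/\delta))$ copies.*

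> **Algorithm 1: Sample-Efficient-Learning**
>
> **Parameters:** $\zeta=(\varepsilon/4)^p/3$, $R=2^{m(p-1)}$ and $T=\lfloor R^2/\zeta^2\rfloor+1$.
>
> Start with $H=2^{-m}I$, and repeat at most $T$ times:
>
> 1. For each $C\in\mathscr C$, put $G_C=g_p(H-C)$.
> 2. Using Lemma 2.2 on fresh copies, estimate all the numbers $\tau(G_C(H-X))$ to within $\zeta$, with failure probability $\delta/T$.
> 3. If every estimate is at most $2\zeta$, output $H$ and stop.
> 4. Otherwise choose a $C$ with a larger estimate. Replace $H$ by the Choi matrix of a channel that is nearest to $H-(\zeta/R^2)G_C$ in the $2$-norm.

**Theorem 4.2.** *Let $\zeta=(\varepsilon/(7\cdot2^m))^p$, and suppose that $\|C^{>D}\|_2\le\zeta$ for all $C\in\mathscr C$. Then Algorithm 2 is a $((1+\eta)\kappa_p,\varepsilon,\delta)$-agnostic learner for $\mathscr C$ in the $p$-norm. With $K$ as in Theorem 3.2, its running time and number of copies are*

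$$\mathrm{poly}\big((3n+1)^K,\ 1/\zeta\big)\cdot\log(2/\delta).$$

*For the class $\mathscr Q$, even with arbitrary ancilla states, this is*

$$\exp\Big(O\big(\eta^{-1}p^4(m+\log(1/\varepsilon))^4\log^{q_d+1}n\big)\Big)\cdot\log(2/\delta).$$

> **Algorithm 2: Time-Efficient-Learning**
>
> **Parameters:** $w$ and $K$ from Theorem 3.2, and the number $k\le4^m(3n+1)^K$ of pairs $(P,Q)$ with $|P|\le K$.
>
> 1. For each such pair, measure $P\otimes Q$ on fresh copies. Obtain an estimate $\widetilde X(P,Q)$ of $\widehat X(P,Q)$ to within $\zeta/(2\sqrt k)$, with failure probability $\delta/k$.
> 2. Output the Pauli expansion of $L=\sum_{|P|\le K}\sum_Qw(|P|)\,\widetilde X(P,Q)\,P\otimes Q$.
>
> **Hypothesis:** the matrix $H$ obtained from $L$ by clipping its eigenvalues to $[-2^{m+1},2^{m+1}]$.

**Remark 4.3.** As in [DOY25], the hypothesis of Algorithm 2 need not be a channel. For $p\le2$, the proof applies to $L$ itself. For $p>2$, the list of coefficients of $L$ serves as the description of $H$.

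Since $\mathrm{opt}_p\le2^m$, the choice $\eta=\varepsilon2^{-m-1}$ gives error $\kappa_p\cdot\mathrm{opt}_p+2\varepsilon$. For fixed $m$, $p$ and $\varepsilon$, the exact factor $\kappa_p$ is thus reached in quasi-polynomial time.

### 4.1 Analysis of the Sample-Efficient Algorithm

*Proof of Theorem 4.1.* By (5), $\|H-C\|\le2^m$, so $\|G_C\|\le R$. By (3), step 2 is shadow tomography of the observables $G_C/R$, and accuracy $\zeta/R$ suffices. This gives the stated number of copies. With probability at least $1-\delta$ all estimates are accurate, which we assume from now on.

Whenever step 4 is reached, $\tau(G_C(H-X))>\zeta$. The Choi matrices of channels form a closed convex set containing $X$, so projecting onto this set does not increase the $2$-norm distance to $X$. The new hypothesis $H'$ therefore satisfies

$$\|H'-X\|_2^2\le\|H-X\|_2^2-\frac{2\zeta^2}{R^2}+\frac{\zeta^2}{R^4}\|G_C\|_2^2\le\|H-X\|_2^2-\frac{\zeta^2}{R^2}.$$

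Initially $\|H-X\|_2^2=\|X\|_2^2-4^{-m}\le1$. Hence the algorithm stops within $T$ rounds.

When it stops, $\tau(G_C(H-X))\le3\zeta$ for every $C\in\mathscr C$. Apply Theorem 3.1 with $A=H-C$ and $B=X-H$:

$$\|X-H\|_p^p\le\kappa_p^p\|X-C\|_p^p+3\zeta\mu_p\le\kappa_p^p\|X-C\|_p^p+\varepsilon^p.$$

Taking $p$-th roots and minimizing over $C$ proves the first claim.

For $\mathscr Q$, run the algorithm with accuracy $\varepsilon/2$ on the $(\varepsilon/4)$-net of Fact 2.3. The error is at most $\kappa_p(\mathrm{opt}_p+\varepsilon/4)+\varepsilon/2\le\kappa_p\cdot\mathrm{opt}_p+\varepsilon$. ∎

### 4.2 Analysis of the Time-Efficient Algorithm

*Proof of Theorem 4.2.* By (3) and Hoeffding's inequality, each estimate needs $O(k\zeta^{-2}\log(2k/\delta))$ copies. Since $2^m\le1/\zeta$, this gives the first complexity bound. Assume that all estimates are accurate.

By Parseval's identity, the estimation errors contribute at most $\zeta$ to $\|L-\mathcal WX\|_2$. By property 1 of Theorem 3.2 and (5), the omitted terms also contribute at most $\zeta$.

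Clipping is the nearest-point map, in the $2$-norm, onto the convex set of Hermitian matrices of spectral norm at most $2^{m+1}$. This set contains $\mathcal WX$ by property 2. Consequently,

$$\|H-\mathcal WX\|_2\le\|L-\mathcal WX\|_2\le2\zeta.$$

Fix $C\in\mathscr C$. Property 1 and the bound $|1-w(j)|\le3$ give

$$\|C-\mathcal WC\|_2\le\zeta\|C^{\le D}\|_2+3\|C^{>D}\|_2\le4\zeta.$$

Now write

$$X-H=(\mathrm{id}-\mathcal W)(X-C)+\Delta,\qquad\text{where}\quad\Delta=(C-\mathcal WC)+(\mathcal WX-H).$$

By property 3, the first term has $p$-norm at most $(1+\eta)\kappa_p\|X-C\|_p$.

The remainder satisfies $\|\Delta\|_2\le6\zeta$ and $\|\Delta\|\le7\cdot2^m$. If $p\le2$, then $\|\Delta\|_p\le6\zeta\le\varepsilon$. If $p>2$, then (2) gives $\|\Delta\|_p^p\le\zeta^2(7\cdot2^m)^p\le\varepsilon^p$. Taking the infimum over $C$ proves the guarantee.

Finally, the parameter $r$ of Theorem 3.2 is $O(p(m+\log(1/\varepsilon)))$. For $\mathscr Q$, Lemma 3.6 allows $D=O(r\log^{q_d}n)$. Then $K=O(\eta^{-1}r^4\log^{q_d}n)$, which gives the second complexity bound. ∎

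## 5 Tolerant Testing for QAC⁰ Channels

**Theorem 5.1.** *Let $m=1$ and $1\le p\le\infty$, and let $n$ be sufficiently large. Suppose that an algorithm accepts every channel in $\mathscr Q$ with probability at least $2/3$. Suppose also that it rejects every channel at $p$-norm distance at least $1/3$ from $\mathscr Q$ with probability at least $2/3$. Then it makes more than $2^{n/2}/10$ queries. The same holds if the circuits defining $\mathscr Q$ may use arbitrary ancilla states.*

The proof uses the following lemma. Related lower bounds are known for maximally mixed states [CHW07] and for the completely depolarizing channel [RAS+24, GJD26]. We need arbitrary biases and adaptive algorithms, so we give a proof in Appendix A.

**Lemma 5.2.** *Let $0<b<1$ with $b2^n$ an integer, and put $\beta=\min(b,1-b)$. Let $\Pi$ be a Haar-random projector of rank $b2^n$. For every algorithm making $T\le\beta2^{n/2}/5$ queries, and every event $\mathcal A$ concerning its output,*

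$$\mathbb E_\Pi\Pr[\mathcal A\mid\Phi_\Pi]\ \ge\ 0.9\,\Pr[\mathcal A\mid\Phi_{bI}].$$

*Proof of Theorem 5.1.* Take $b=1/2$, and put $V=(I-2\Pi)^T\otimes Z$. Then $\mathcal J(\Phi_\Pi)=(I+V)/2$, $\|V\|=1$ and $\tau(V\mathcal J(\Phi_\Pi))=1/2$.

All non-identity Pauli strings are unitarily conjugate, so each has expected squared coefficient $1/(4^n-1)$ in $I-2\Pi$. At most $2^n3^{n/10}$ strings have weight at most $n/10$. By Markov's inequality, $\|V^{\le n/10}\|_2=o(1)$ with probability $1-o(1)$.

Lemma 3.6 gives $\|C^{>n/10}\|_2=o(1)$ uniformly over $C\in\mathscr Q$. (For linear size this also follows from [ADOY25, DOY25].) So with probability $1-o(1)$, every $C\in\mathscr Q$ satisfies

$$\|\mathcal J(\Phi_\Pi)-C\|_p\ge\tau\big(V(\mathcal J(\Phi_\Pi)-C)\big)\ge\tfrac12-\|V^{\le n/10}\|_2-\|C^{>n/10}\|_2\ge\tfrac13.$$

The tester therefore accepts $\Phi_\Pi$ with average probability at most $1/3+o(1)$.

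On the other hand, it accepts the fair coin with probability at least $2/3$. If it made at most $2^{n/2}/10$ queries, then by Lemma 5.2 it would accept $\Phi_\Pi$ with average probability at least $0.6$. This is a contradiction. ∎

**Remark 5.3.** The proof of [DOY25, Corollary 5.3] assumes that $\|\mathcal J(\Phi)\|_2$ can be estimated to small additive error. Since $\|\mathcal J(\Phi)\|_2^2=2^{n-m}\mathrm{Tr}[\rho(\Phi)^2]$, this is a purity estimate at an exponentially small scale. The norm is $1/2$ for the fair coin and $1/\sqrt2$ for $\Phi_\Pi$. By Lemma 5.2, that step alone needs $\Omega(2^{n/2})$ queries.

## 6 Hardness of Learning QAC⁰ Channels

**Theorem 6.1.** *Fix $1\le p<\infty$, $m\ge1$ and $0<\alpha<\kappa_p$. There is a constant $\varepsilon>0$ such that every $(\alpha,\varepsilon,1/3)$-agnostic learner for $\mathscr Q$ in the $p$-norm makes $\Omega(2^{n/2})$ queries. For $m=1$, this holds for every class that contains all coins.*

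### 6.1 Hardness Below the Threshold

*Proof of Theorem 6.1.* First let $m=1$. By (6), there are $b$ and $c$ with

$$3\varepsilon:=F_b(b)-\alpha F_b(c)>0.$$

We may take $c\in[0,1]$, since moving $c$ to the nearest point of this interval does not increase $F_b(c)$. By continuity, we may take $b$ to be a dyadic rational. Then $b2^n$ is an integer for all large $n$.

By (8), every projector $\Pi$ of rank $b2^n$ satisfies

$$\|\mathcal J(\Phi_\Pi)-\mathcal J(\Phi_{zI})\|_p=F_b(z)\qquad\text{for all }z\in[0,1].$$

In particular, $\mathrm{opt}_p\le F_b(c)$ for the channel $\Phi_\Pi$.

Suppose that the learner makes at most $\min(b,1-b)\,2^{n/2}/5$ queries. Let $\mathcal A$ be the event that its hypothesis satisfies $\|H-\mathcal J(\Phi_{bI})\|_p\le\varepsilon$. The coin $\Phi_{bI}$ has $\mathrm{opt}_p=0$, so on this channel $\mathcal A$ has probability at least $2/3$.

By Lemma 5.2, there is a projector $\Pi$ such that $\mathcal A$ has probability at least $0.6$ on $\Phi_\Pi$. Whenever $\mathcal A$ occurs,

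$$\|\mathcal J(\Phi_\Pi)-H\|_p\ge F_b(b)-\varepsilon=\alpha F_b(c)+2\varepsilon>\alpha\cdot\mathrm{opt}_p+\varepsilon.$$

The learner thus fails on $\Phi_\Pi$ with probability at least $0.6$, a contradiction.

For $m>1$, append $m-1$ outputs in the state $|0\rangle$ to each of these channels. All distances between them are multiplied by $2^{-(m-1)/p}$, and the same proof applies with $\varepsilon$ scaled by this factor. ∎

### 6.2 Approaching the Spectral Norm

The number of copies in Theorem 4.1 is exponential in $p$. This dependence is necessary, as one sees by running the search reduction of [VH25, DOY25] on $\lfloor p\rfloor$ qubits.

**Proposition 6.2.** *Let $m=1$, $1\le p\le n$ and $\varepsilon<1/4$. For every $\alpha$, an $(\alpha,\varepsilon,1/3)$-agnostic learner for $\mathscr Q$ in the $p$-norm makes $\Omega(2^{p/2})$ queries.*

*Proof.* Let $k=\lfloor p\rfloor$, and put $E_x=|x\rangle\langle x|\otimes I$ for $x\in\{0,1\}^k$. Each channel $\Phi_{E_x}$ uses one generalized Toffoli gate, so it belongs to the class. By (8), its distance from $\Phi_0$ is $2^{-k/p}\ge1/2$. The learner therefore distinguishes $\Phi_0$ from all the channels $\Phi_{E_x}$.

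A query to any of these channels can be simulated with one query to a search oracle on $2^k$ items, with zero or one marked item. The bound follows from [BBBV97]. ∎

For $m=1$, $\alpha\ge2$ and $\varepsilon=1/5$, the query complexity thus lies between $2^{\Omega(p)}$ and $2^{O(p)}\mathrm{poly}(n)$ for all $p\le n$.

## A Proofs

*Proof of Lemma 5.2.* Put $N=2^n$. By adding dummy queries, we may assume that the algorithm makes exactly $T$ of them.

**Removing adaptivity.** For $s\in\{0,1\}^T$, run the algorithm with the following change. At its $t$-th query, set the query register aside untouched and return $|s_t\rangle$. Let $\omega_s\succeq0$ be the subnormalized state of the $T$ registers set aside, on the event $\mathcal A$. This state does not depend on the channel.

The channel $\Phi_E$ measures a register that is never used again, so that measurement commutes with all later operations. Writing $E_1=E$ and $E_0=I-E$, we get

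$$\Pr[\mathcal A\mid\Phi_E]=\sum_s\mathrm{Tr}\big[\omega_s\,(E_{s_1}\otimes\cdots\otimes E_{s_T})\big].\tag{11}$$

Let $O=\Pi-bI$, so that $\mathrm{Tr}\,O=0$ and $\|O\|\le1$. For $E=bI$, the tensor product in (11) is $b^{|s|}(1-b)^{T-|s|}I$. For $E=\Pi$, it is the same scalar times $\bigotimes_t(I+a_tO)$, where $a_t\in\{1/b,\,-1/(1-b)\}$. It therefore suffices to show that

$$\Big\|\,\mathbb E\bigotimes_{t=1}^T(I+a_tO)-I\,\Big\|\le0.1\qquad\text{whenever all }|a_t|\le1/\beta.\tag{12}$$

**Moments.** Let $1\le j\le T$. The operator $\mathbb E\,O^{\otimes j}$ commutes with every $U^{\otimes j}$ and with all permutations of the tensor factors. By Schur–Weyl duality, it is a scalar on each isotypic component.

For a partition $\lambda$ of $j$, let $\chi_\lambda$ be the corresponding character of $S_j$, and let $f_\lambda=\chi_\lambda(\mathrm{id})$. The projector onto the component is $P_\lambda=\frac{f_\lambda}{j!}\sum_{\pi\in S_j}\chi_\lambda(\pi)\,\pi$. Since $j\le N/2$, the hook-content formula gives

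$$\mathrm{Tr}\,P_\lambda=\frac{f_\lambda^2}{j!}\prod_{(u,v)\in\lambda}(N+v-u)\ge\frac{f_\lambda^2}{j!}\Big(\frac N2\Big)^j.$$

The number $\mathrm{Tr}[\pi O^{\otimes j}]$ is a product of traces of powers of $O$, one for each cycle of $\pi$. It vanishes if $\pi$ has a fixed point. Otherwise its absolute value is at most $N^{\mathrm{cyc}(\pi)}$, where $\mathrm{cyc}(\pi)$ is the number of cycles.

The scalar on the component $\lambda$ is $\mathbb E\,\mathrm{Tr}[P_\lambda O^{\otimes j}]/\mathrm{Tr}\,P_\lambda$. Using $|\chi_\lambda|\le f_\lambda$, we obtain

$$\|\mathbb E\,O^{\otimes j}\|\le2^j\sum_{\substack{\pi\in S_j\\ \text{no fixed point}}}N^{-\ell(\pi)},$$

where $\ell(\pi)=j-\mathrm{cyc}(\pi)$ is the least number of transpositions whose product is $\pi$.

**Summation.** Expand the product in (12) over nonempty subsets of $[T]$. Choosing such a subset and a fixed-point-free permutation of it is the same as choosing a non-identity $\pi\in S_T$. The subset has at most $2\ell(\pi)$ elements. Hence the left side of (12) is at most

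$$\sum_{\pi\in S_T\setminus\{\mathrm{id}\}}\Big(\frac4{\beta^2N}\Big)^{\ell(\pi)}=\prod_{i=1}^{T-1}\Big(1+\frac{4i}{\beta^2N}\Big)-1\le\exp\Big(\frac{2T^2}{\beta^2N}\Big)-1\le e^{0.08}-1<0.1.$$

This proves (12) and the lemma. ∎
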